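# Two Reflections and a Nearest Point: A Short Convergence Proof for the Primal-Dual Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the convergence theorem for the primal-dual projection algorithm of Pock, Cremers, Bischof and Chambolle. The hypotheses are theirs: the spaces are finite-dimensional, a saddle point exists, and the steps satisfy $\tau\sigma L^2<1$. We write each of the two updates as a reflection, and obtain the only estimate needed by squaring and adding the resulting inequalities. The limit is then the point in the closure of the orbit that lies nearest to a given saddle point. The argument needs no monotone operator theory, auxiliary space or summation over the iterates. With a standard supplement, it also gives weak convergence in Hilbert spaces.

## 1. Introduction

In 2009 Pock, Cremers, Bischof and Chambolle [17] reduced a discretized convex relaxation of the Mumford-Shah functional to a problem of the form

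$$\min_{x\in C}\max_{y\in K}\ \langle Ax,y\rangle+\langle g,x\rangle-\langle h,y\rangle. \tag{1}$$

Here $C\subseteq X$ and $K\subseteq Y$ are nonempty closed convex subsets of Euclidean spaces, $A:X\to Y$ is linear with norm $L$, $g\in X$ and $h\in Y$. Given steps $\tau,\sigma>0$, a point $(x^0,y^0)\in C\times K$ and $\bar x^0=x^0$, their algorithm computes

$$\begin{cases}
y^{n+1}=\Pi_K\big(y^n+\sigma(A\bar x^n-h)\big)\\
x^{n+1}=\Pi_C\big(x^n-\tau(A^*y^{n+1}+g)\big)\\
\bar x^{n+1}=2x^{n+1}-x^n,
\end{cases}\tag{2}$$

where $\Pi$ denotes projection. Their main result [17, Theorem 2] says that if (1) has a saddle point and $\tau\sigma L^2<1$, then $(x^n,y^n)$ converges to a saddle point. We first recall how this has been proved before.

### 1.1. Related Work

The original proof adapts an argument of Popov [18]. It estimates mixed terms in three consecutive iterates, sums over the iterations and extracts a subsequence. Chambolle and Pock extended it to proximal maps [3] and later simplified the analysis [4].

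The simplest earlier proof known to us comes from the work of He and Yuan [9]. After shifting one index, they recognized (2) as a proximal point method [19] in a modified norm. Accounts of this view are given by Clason and Valkonen [5] and, for ergodic rates, by Lu and Yang [13]. It implies that the iteration map $T$ is firmly nonexpansive in the modified norm, and hence that $2T-I$ is nonexpansive. The latter map is used for acceleration in [14].

A second approach is due to O'Connor and Vandenberghe [15]. They identify the algorithm with a Douglas-Rachford iteration on a larger space, built with an operator square root. Convergence then follows from the theory of Lions and Mercier [12], which rests on composing two reflections.

Finally, longer arguments cover larger steps or other extrapolation parameters [6, 11, 1, 20]. We do not treat these extensions.

### 1.2. Contribution

We observe that the extrapolated point $\bar x$ in (2) is, up to a shift, already the output of a reflection. The idea of Lions and Mercier can therefore be used in the original variables, without first converting (2) into another algorithm. The modified norm need not be known in advance, since it appears when two inequalities are added. A nearest-point argument then completes the proof.

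The contribution is this direct derivation, which we have not seen elsewhere, and the short proof that it yields. The index shift, the norm and an equivalent form of Theorem 1 are due to He and Yuan [9]. Iterating midpoints of a nonexpansive map goes back to Krasnosel'skiĭ [10]. Our final step is a compressed form of the classical compactness arguments for such maps [7, 8], using the familiar device of minimizing a decreasing quantity over a closed invariant set. None of these results is assumed below.

## 2. Reflection Form of the Primal-Dual Step

In this section $X$ and $Y$ may be any real Hilbert spaces, with $A$ bounded. We use only the elementary characterization of a projection:

$$p=\Pi_C(u)\iff p\in C\ \text{ and }\ \langle u-p,c-p\rangle\le0\ \text{ for all }c\in C. \tag{3}$$

As is well known, it shows that the reflection $R_C=2\Pi_C-I$ does not increase distances. Indeed, for $p=\Pi_C(u)$ and $p'=\Pi_C(u')$,

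$$\|R_Cu-R_Cu'\|^2-\|u-u'\|^2=4\langle u-p,p'-p\rangle+4\langle u'-p',p-p'\rangle\le0. \tag{4}$$

In particular, $\Pi_C$ is continuous. The same holds for $K$.

Define the continuous map $T(x,y)=(x^+,y^+)$ on $X\times Y$ by

$$x^+=\Pi_C\big(x-\tau(A^*y+g)\big),\qquad y^+=\Pi_K\big(y+\sigma(A(2x^+-x)-h)\big). \tag{5}$$

With $z^n=(x^n,y^{n+1})$, the algorithm reads $z^{n+1}=Tz^n$ for $n\ge0$. It extrapolates only the primal variable. For the analysis we extrapolate both, and put $S=2T-I$.

**Theorem 1.** *For all $\tau,\sigma>0$ and $z,z'\in X\times Y$,*

$$q(Sz-Sz')\le q(z-z'),\qquad\text{where}\quad q(a,b)=\frac{\|a\|^2}{\tau}-2\langle Aa,b\rangle+\frac{\|b\|^2}{\sigma}. \tag{6}$$

*Proof.* Write $S(x,y)=(\bar x,\bar y)=(2x^+-x,\ 2y^+-y)$. Then (5) says

$$\begin{aligned}
\bar x+\tau(A^*y+g)&=R_C\big(x-\tau(A^*y+g)\big),\\
\bar y-\sigma(A\bar x-h)&=R_K\big(y+\sigma(A\bar x-h)\big).
\end{aligned}\tag{7}$$

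By (4), the differences $(a,b)=z-z'$ and $(\bar a,\bar b)=Sz-Sz'$ satisfy

$$\|\bar a+\tau A^*b\|\le\|a-\tau A^*b\|,\qquad \|\bar b-\sigma A\bar a\|\le\|b+\sigma A\bar a\|.$$

Squaring, and dividing by $\tau$ and $\sigma$ respectively, gives

$$\begin{aligned}
\|\bar a\|^2/\tau+2\langle A\bar a,b\rangle&\le\|a\|^2/\tau-2\langle Aa,b\rangle,\\
\|\bar b\|^2/\sigma-2\langle A\bar a,\bar b\rangle&\le\|b\|^2/\sigma+2\langle A\bar a,b\rangle.
\end{aligned}$$

The sum of these two lines is (6). $\square$

## 3. Convergence of the Algorithm

### 3.1. Setting

As in [17], a solution of (1) means a saddle point. Since the objective is affine in each variable, this is a pair $(\hat x,\hat y)\in C\times K$ with

$$\langle A^*\hat y+g,x-\hat x\rangle\ge0\quad(x\in C),\qquad \langle A\hat x-h,y-\hat y\rangle\le0\quad(y\in K).$$

By (3) and (5), the solutions are exactly the fixed points of $T$.

The condition $\tau\sigma L^2<1$ is needed only once. Since

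$$2|\langle Aa,b\rangle|\le2L\|a\|\|b\|\le\sqrt{\tau\sigma}\,L\left(\frac{\|a\|^2}{\tau}+\frac{\|b\|^2}{\sigma}\right),$$

it makes $\|z\|_q=\sqrt{q(z)}$ an inner product norm on $X\times Y$, equivalent to the usual one.

### 3.2. The Convergence Theorem

**Theorem 2** (Pock, Cremers, Bischof and Chambolle [17]). *Let $X$ and $Y$ be finite-dimensional, let (1) have a saddle point, and let $\tau,\sigma>0$ satisfy $\tau\sigma L^2<1$. Then, from any starting point, the iterates $(x^n,y^n)$ of (2) converge to a saddle point of (1).*

Appendix A contains the few remaining lines of the proof. Geometrically, Theorem 1 says that any ball around a solution which contains $z$ also contains $Sz$. The midpoint $Tz$ of these two points therefore lies strictly inside the ball, unless $z$ is itself a solution.

A passing remark in [17] extends the result to Hilbert spaces without naming a topology. The subsequences extracted in that proof are then only guaranteed to converge weakly, so we read the remark as a statement about weak convergence. We prove this statement in Appendix B. We make no claim of norm convergence in infinite dimensions; for the version of the algorithm with general resolvents, it can fail [2].

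## 4. Comparison with Earlier Proofs

**The original proof.** The argument of [17] carries mixed terms from one iteration to the next. It absorbs them in a summed inequality with two auxiliary parameters. Here the term $2\langle A\bar a,b\rangle$ cancels within a single step, and there is no parameter to choose.

**The proximal point proof.** A self-contained proof along the lines of [9] shares with ours the index shift, the identification of fixed points, the positivity of $q$ and the use of inequality (8) below. Our proof saves work both before and after that inequality.

* To reach (8), the proximal point proof introduces the set-valued operator
$$F(x,y)=\big(N_C(x)+A^*y+g\big)\times\big(N_K(y)-Ax+h\big),$$
where $N$ denotes the normal cone, or the equivalent variational inequality. It finds a block operator $M$ for which the updates can be rearranged as $M(z-Tz)\in F(Tz)$, and then proves that $F$ is monotone. We need neither $F$ nor this reformulation: (7) is just the definition of the algorithm.
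* After (8), it either quotes the proximal point theorem or repeats its proof. The latter means bounding the orbit, showing by summation that $z^{n+1}-z^n\to0$, extracting a subsequence and passing to the limit in the iteration. We replace these four steps by the choice of one nearest point.

**The Douglas-Rachford proof.** The reduction in [15] constructs an operator $B$ with $AA^*+BB^*=(\tau\sigma)^{-1}I$, poses an enlarged problem and matches the two sequences of iterates. It then needs the Douglas-Rachford convergence theorem. Of all this we keep only the reflection inequality (4).

## 5. Conclusion

We proved the convergence theorem of [17] under its original assumptions: finite dimension, existence of a saddle point, and $\tau\sigma L^2<1$. Beyond elementary inner product algebra, the proof uses the characterization of a projection and the existence of nearest points in closed sets. It also explains the extrapolation $2x^{n+1}-x^n$. With this choice the second reflection in (7) is fed by the output of the first, which makes the mixed terms cancel.

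## Appendix A

*Proof of Theorem 2.* Let $p$ be a fixed point of $T$, so that $Sp=p$. Since $Tz=\frac12(z+Sz)$, the parallelogram law and Theorem 1 give, for every $z$,

$$\|Tz-p\|_q^2+\|Tz-z\|_q^2=\tfrac12\|z-p\|_q^2+\tfrac12\|Sz-p\|_q^2\le\|z-p\|_q^2. \tag{8}$$

Let $\hat z$ be a solution, and let $Z$ be the closure of $\{z^n:n\ge0\}$. By continuity, $T(Z)\subseteq Z$. As the dimension is finite, the closed set $Z$ contains a point $z^*$ nearest to $\hat z$ in the norm $\|\cdot\|_q$.

The point $Tz^*\in Z$ cannot be nearer, so (8) with $z=z^*$ and $p=\hat z$ forces $Tz^*=z^*$. Thus $z^*$ is a solution.

By (8) with $p=z^*$, the sequence $\|z^n-z^*\|_q$ is nonincreasing. Its infimum is zero because $z^*\in Z$. Hence $(x^n,y^{n+1})\to z^*$, and so $(x^n,y^n)\to z^*$. $\square$

## Appendix B

This appendix is not needed for Theorem 2. Its argument is that of Opial [16].

**Proposition.** *Let $X$ and $Y$ be real Hilbert spaces and let $A$ be bounded. Under the remaining assumptions of Theorem 2, $(x^n,y^n)$ converges weakly to a saddle point of (1).*

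*Proof.* Section 2, Section 3.1 and (8) do not use the dimension. In the norm $\|\cdot\|_q$, the map $T=\frac12(I+S)$ is nonexpansive. By (8), the sequence $(z^n)$ is bounded and $\|z^n-p\|_q$ converges for each fixed point $p$. Using (8) again, $\|z^{n+1}-z^n\|_q\to0$.

Suppose that $z^{n_k}\rightharpoonup w$. For every $v$, expanding the square gives

$$\|z^{n_k}-v\|_q^2-\|z^{n_k}-w\|_q^2\longrightarrow\|w-v\|_q^2. \tag{9}$$

Take $v=Tw$. Since $\|z^n-Tw\|_q\le\|z^n-z^{n+1}\|_q+\|z^n-w\|_q$ and $(z^n)$ is bounded, the limit in (9) is at most zero. Hence $Tw=w$.

If $w'$ is another weak subsequential limit, it is also a fixed point, so $\|z^n-w'\|_q^2-\|z^n-w\|_q^2$ converges. Applying (9) to each of the two subsequences, its limit equals both $\|w-w'\|_q^2$ and $-\|w-w'\|_q^2$. Thus $w=w'$.

A bounded sequence in a Hilbert space has a weak subsequential limit, and converges weakly if that limit is unique. Therefore $z^n$, and with it $(x^n,y^n)$, converges weakly to a solution. $\square$
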